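# Box-coverages of the nondominated set with a worst-case optimal number of monotone scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract**
For a multi-objective optimization problem with $m$ continuous objectives and a compact feasible set, Eichfelder and Warnow showed how to cover the nondominated set by boxes of width at most $\varepsilon$. Their Halving Theorem bounds the number of outer iterations, but they left open how many single-objective subproblems are needed. In this paper, we present an algorithm that solves at most $\alpha$ subproblems, where $\alpha$ is the largest number of pairwise incomparable points of an $\varepsilon$-grid in the interior of the initial coverage. If the initial lower bounds lie on the grid, which can always be arranged for a single initial box, then $\alpha$ is the exact worst-case complexity: no deterministic method that accesses the possibly nonconvex problem only through monotone scalarizations can guarantee a smaller number. For a single initial box, this bound can be attained in $m-1$ rounds of independent subproblems. The key step is to show that some axis-parallel line meets all maximum antichains of any finite nonempty order-convex subset of $\mathbb Z^m$.

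**Keywords** Multi-objective optimization · Enclosure · Box-coverage · Worst-case complexity · Antichain

**Mathematics Subject Classification** 90C29 · 90C26 · 90C60 · 06A07

## 1 Introduction

When several conflicting objectives are minimized together, the role of the optimal value is taken by the nondominated set. For continuous problems this set is usually infinite and has to be approximated. One way to do so is an enclosure, or box-coverage, which is a finite union of boxes containing all nondominated points. Its quality is measured by its width, the largest value of the shortest edge of a box. These concepts go back to [9], and [8] gives a recent overview.

Eichfelder and Warnow [10] introduced the criterion space algorithm BAMOP, which is built on the local upper bounds of [15]. Their Halving Theorem [10, Theorem 4.2] shows that, after an outer iteration, every box has an edge that has been halved or has length at most $\varepsilon$. They conclude that an initial box $[z,Z]$ of width greater than $\varepsilon$ is refined to width at most $\varepsilon$ within
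$$\lceil m\log_2(\|Z-z\|_\infty/\varepsilon)\rceil+1$$
iterations [10, Lemma 4.3, Theorem 4.5]. However, the computation time is governed by the number of subproblems, and an iteration can contain many of them. How this number depends on $\varepsilon$ is posed as a question in [10, Sect. 6]. The method was simplified in [11], where it was also extended to warm starts from an initial enclosure. We are not aware of a sharp bound on the number of subproblems for these methods.

For related approximation concepts, the order of magnitude is known. For fixed $m$ and a fixed range of objective values, $\varepsilon$-Pareto sets need $\Theta(\varepsilon^{-(m-1)})$ points in the worst case [17]. They can be computed by solving one budget-constrained subproblem for each grid line in a fixed coordinate direction [14]. For two objectives and a continuous front, a priori sample bounds are given in [3]. These results do not determine the optimal number of subproblems for general $m$, and they do not account for a warm start.

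We determine this number exactly. Let $\alpha$ be the largest size of an antichain among the points of an $\varepsilon$-grid in the interior of the current enclosure. For continuous objectives and a compact feasible set, and with subproblems solved to global optimality as in [10], we prove the following.

- One can always choose a single subproblem that decreases $\alpha$, whatever its solution is. Hence $\alpha$ subproblems suffice to reach width at most $\varepsilon$ (Theorem 4.5).
- If the initial lower bounds lie on the grid, every deterministic method based on monotone scalarizations needs $\alpha$ subproblems in the worst case (Theorem 4.7). This covers BAMOP. The worst case ranges over convex and nonconvex problems.
- For a single initial box, the optimal bound is explicit and can be attained in $m-1$ parallel rounds, independently of $\varepsilon$ (Theorem 5.1). Alternatively, the guaranteed width can be halved from stage to stage while the total work stays close to optimal (Corollary 5.2).

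Our proofs draw on several ideas from order theory. The construction for a single box uses the symmetric chains of [4]. It also uses Hansel's idea [13] of completing a corner of a chain to a square, which was developed for identifying monotone Boolean functions; see [1] for grids. For general enclosures, symmetric chains are not available. There we build on the theorem of Lehman and Ron [16] on disjoint monotone paths in the Boolean lattice, which was extended to antichains in [2] and reproved by complementary slackness in [5]. What we add is that the paths between two maximum antichains are forced to be straight (Theorem 4.4). To our knowledge, this is new.

Section 2 fixes the notation and the model of computation. Section 3 describes how one subproblem updates the bounds. Section 4 contains the algorithm and the proof of its optimality. Section 5 treats a single initial box and evaluates the bounds for test instances from [10].

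## 2 Notations and definitions

We write $[k]:=\{1,\dots,k\}$. The vector $e^i$ is the $i$-th unit vector and $e$ is the all-ones vector. The relations $\le$ and $<$ between vectors hold in every component. By $(t,y_{-j})$ we denote the vector $y$ with its $j$-th component replaced by $t$. We consider
$$\min_x\ f(x)\quad\text{s.t.}\quad x\in S,\tag{MOP}$$
where $f\colon\mathbb R^n\to\mathbb R^m$ is continuous, $m\ge2$, and $S$ is nonempty and compact. The nondominated set $\mathcal N$ consists of the minimal elements of $f(S)$ with respect to $\le$.

**Definition 2.1** ([9, 10]) Finite sets $L,U\subseteq\mathbb R^m$ are a *lower* and an *upper bound set* if $\mathcal N\subseteq L+\mathbb R^m_+$ and $\mathcal N\subseteq U-\mathbb R^m_+$. The corresponding *enclosure* and its *width* are
$$\mathcal A(L,U):=(L+\mathbb R^m_+)\cap(U-\mathbb R^m_+),\qquad w(L,U):=\max_{l\in L,\ u\in U,\ l\le u}\ \min_{i\in[m]}(u_i-l_i).$$

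To speak of an optimal number of subproblems, we have to specify the competing methods.

**Definition 2.2** A *monotone scalarization* is a problem $\min_{x\in S}\psi(f(x))$, where $\psi\colon\mathbb R^m\to\mathbb R\cup\{\infty\}$ satisfies $\psi(y)\le\psi(y')$ for $y\le y'$. A solver returns a global minimizer $x$ together with $f(x)$, or reports infeasibility if the optimal value is $\infty$.

A *scalarization method* receives $\varepsilon$ and initial bound sets. It obtains all further information on $f$ from adaptively chosen monotone scalarizations, and it has no control over which minimizer is returned.

This includes weighted sums, $\varepsilon$-constraint problems and Pascoletti–Serafini problems. In particular, it includes both subproblems of BAMOP. The first, SUP$(l,u)$ for $l<u$, has $\psi(y)=\max_i(y_i-l_i)/(u_i-l_i)$. The second has $\psi(y)=\sum_iy_i$ below a given point and $\psi(y)=\infty$ elsewhere.

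A set of vectors is a *chain* if any two of its elements are comparable. It is an *antichain*, or stable set, if no two distinct elements are comparable. For a finite set $R$, let $\alpha(R)$ be the largest size of an antichain in $R$. Antichains of this size are called *maximum*. Dilworth's theorem [6] states that $R$ can be partitioned into $\alpha(R)$ chains.

## 3 Computing lower and upper bounds on a grid

Fix $\varepsilon>0$ and $z\in\mathbb R^m$, and let $G:=z+\varepsilon\mathbb Z^m$. A *grid line* is a set $v+\varepsilon\mathbb Ze^i$ with $v\in G$ and $i\in[m]$. A set $R\subseteq G$ is *order-convex* if $p,q\in R$, $v\in G$ and $p\le v\le q$ imply $v\in R$.

**Definition 3.1** The set of *undecided points* of $L$ and $U$ is
$$R(L,U):=\{v\in G\mid l<v<u\text{ for some }l\in L,\ u\in U\}.$$

**Lemma 3.2** *The set $R(L,U)$ is finite and order-convex. If it is empty, then $\min_i(u_i-l_i)\le\varepsilon$ for all $l\in L$ and $u\in U$.*

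*Proof* The set is a bounded subset of $G$, and $l<p\le v\le q<u$ implies $l<v<u$. If $u_i-l_i>\varepsilon$ for all $i$, then each open interval $(l_i,u_i)$ meets $z_i+\varepsilon\mathbb Z$, which yields an undecided point. □

We update the bounds by the projections used in [10, 15]. The *lower update with $p$* replaces every $l\in L$ with $l<p$ by the points $(p_j,l_{-j})$, $j\in[m]$, and then keeps only the minimal elements. The *upper update with $q$* replaces every $u\in U$ with $q<u$ by the points $(q_j,u_{-j})$, $j\in[m]$, and then keeps only the maximal elements.

**Lemma 3.3** *Neither update enlarges $\mathcal A(L,U)$ or $R(L,U)$. Moreover:*

1. *After the lower update with $p$, no undecided point $v$ satisfies $v\le p$. If no $x\in S$ satisfies $f(x)\le p$, then $L$ remains a lower bound set.*
2. *After the upper update with $q$, no undecided point $v$ satisfies $v\ge q$. If some $x\in S$ satisfies $f(x)\le q$, then $U$ remains an upper bound set.*

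*Proof* Every new lower bound is at least some old one, and every new upper bound is at most some old one. After the respective update, no lower bound satisfies $l<p$ and no upper bound satisfies $q<u$. This proves the statements on $\mathcal A(L,U)$ and $R(L,U)$.

Let $y\in\mathcal N$ and $l\le y\le u$ with old bounds $l$ and $u$. Under the assumption in 1, there is an index $j$ with $y_j>p_j$, so $(p_j,l_{-j})\le y$. Under the assumption in 2, the relation $q<y$ would contradict $y\in\mathcal N$. Hence $y_j\le q_j$ for some $j$, so $y\le(q_j,u_{-j})$. Discarding nonminimal lower bounds and nonmaximal upper bounds changes neither $L+\mathbb R^m_+$ nor $U-\mathbb R^m_+$. □

With a grid line $g=v+\varepsilon\mathbb Ze^i$ we associate the monotone scalarization
$$\min_x\ f_i(x)\quad\text{s.t.}\quad f_j(x)\le v_j\ \ (j\ne i),\quad x\in S.\tag{SUB($g$)}$$
It is convex whenever (MOP) is convex. Let $\theta$ be its optimal value, with $\theta=\infty$ in the infeasible case. Since a finite optimal value is attained, a point $p\in g$ satisfies $f(x)\le p$ for some $x\in S$ if and only if $p_i\ge\theta$.

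To *process* $g$, we solve SUB($g$). Among the undecided points on $g$, let $p$ be the largest with $p_i<\theta$ and $q$ the smallest with $q_i\ge\theta$. We perform the lower update with $p$ and the upper update with $q$, omitting an update if its point does not exist. Lemma 3.3 gives the following.

**Corollary 3.4** *Processing $g$ requires one subproblem. It yields bound sets $L',U'$ with $\mathcal A(L',U')\subseteq\mathcal A(L,U)$ and $R(L',U')\subseteq R(L,U)\setminus g$.*

## 4 Computing the box-coverage

By Corollary 3.4, processing a grid line that meets every maximum antichain of $R(L,U)$ decreases $\alpha(R(L,U))$. We first show that such a line exists.

### 4.1 Selecting a grid line

In this subsection we translate and scale so that $G=\mathbb Z^m$. The *rank* of a point $v$ is $\rho(v):=\sum_iv_i$. A *path* is a sequence of points whose successive differences are among $e^1,\dots,e^m$. It is *straight* if these differences are all equal.

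Let $A^-,A^+\subseteq\mathbb Z^m$ be disjoint, finite and nonempty antichains that can be matched bijectively so that every point of $A^-$ lies below its partner in $A^+$. Put
$$Q=Q(A^-,A^+):=\{q\in\mathbb Z^m\mid a\le q\le b\text{ for some }a\in A^-,\ b\in A^+\}$$
and $Q^\circ:=Q\setminus(A^-\cup A^+)$. We regard $Q$ as a directed graph whose arcs are all pairs $(p,p+e^i)$ of points of $Q$. Since $A^-$ and $A^+$ are antichains, no arc enters $A^-$ and no arc leaves $A^+$.

A *flow* is a nonnegative function $\varphi$ on the arcs with outflow $1$ at each point of $A^-$, inflow $1$ at each point of $A^+$, and equal inflow and outflow at each point of $Q^\circ$. The *load* $\mu(q)$ is this common value for $q\in Q^\circ$, and it is $1$ on $A^-\cup A^+$. Every arc increases the rank by one, so
$$\sum_{q\in Q}\mu(q)=|A^-|+\sum_{(p,q)}\varphi(p,q)=|A^-|+\sum_{b\in A^+}\rho(b)-\sum_{a\in A^-}\rho(a).\tag{4.1}$$
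Thus all flows have the same total load.

Let $V\subseteq Q^\circ$ and let $\Gamma$ be a set of arcs. We call $(V,\Gamma)$ *closed* if, whenever $q\in V$ and $(q-e^i,q),(q,q+e^j)\in\Gamma$, the point $q':=q-e^i+e^j$ belongs to $V$ and $(q-e^i,q'),(q',q+e^j)\in\Gamma$. For $p\in Q$ and $q\in V$ put
$$D(p):=\{j\mid(p,p+e^j)\in\Gamma,\ p+e^j\in V\},\qquad O(q):=\{j\mid(q,q+e^j)\in\Gamma\}.$$
For a closed pair, the definition gives
$$O(q)\subseteq D(p)\quad\text{whenever }(p,q)\in\Gamma\text{ and }q\in V.\tag{4.2}$$
The next lemma is a weighted form of the arc count in [16], together with its equality case.

**Lemma 4.1** *Let $(V,\Gamma)$ be closed and $c>0$. Let $\varphi$ be a flow that vanishes outside $\Gamma$, with $\mu\le c$ on $Q$ and $\mu=c$ on $V$. If $q\in V$ and $\varphi(p,q)>0$, then $\mu(p)=c$ and $O(q)=D(p)$.*

*Proof* Let $E_{\rm in}$ and $E_{\rm out}$ be the numbers of arcs of $\Gamma$ that end in $V$ and that start in $V$, respectively. Put $h(p):=\sum_{q\in V}\varphi(p,q)$, so that $h(p)\le\mu(p)\le c$. By (4.2),
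$$cE_{\rm out}=\sum_{q\in V}\sum_p\varphi(p,q)\,|O(q)|\le\sum_ph(p)\,|D(p)|\le c\sum_p|D(p)|=cE_{\rm in}.$$
Negating all points and reversing all arcs preserves the assumptions, with $(-A^+,-A^-)$ in place of $(A^-,A^+)$. It exchanges $E_{\rm in}$ and $E_{\rm out}$. Hence $E_{\rm in}\le E_{\rm out}$ as well, and both inequalities above are equalities.

Let $q\in V$ and $\varphi(p,q)>0$. The first equality gives $O(q)=D(p)$. Since $D(p)\neq\emptyset$, the second gives $h(p)=c$, and so $\mu(p)=c$. □

For the Boolean lattice, the following lemma is a consequence of [2]. We prove the version for $\mathbb Z^m$ that we need.

**Lemma 4.2** *There is a flow all of whose loads are at most $1$.*

*Proof* Joining matched points by paths gives a flow, so the flows form a nonempty set, which is a polytope by (4.1). Let $\varphi$ minimize $\frac12\sum_{q\in Q\setminus A^-}\bigl(\sum_p\varphi(p,q)\bigr)^2$ over this polytope. At $\varphi$, the partial derivative with respect to the arc $(p,q)$ is $\mu(q)$. The constraints are linear, so the Karush–Kuhn–Tucker conditions give a function $\pi\colon Q\to\mathbb R$ with
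$$\pi(q)-\pi(p)\le\mu(q)\quad\text{for every arc }(p,q),$$
where equality holds if $\varphi(p,q)>0$. Let $\Gamma$ be the set of arcs with equality.

Suppose that $c:=\max_q\mu(q)>1$, and put $V:=\{q\mid\mu(q)=c\}\subseteq Q^\circ$. We show that $(V,\Gamma)$ is closed. Let $q\in V$, $p=q-e^i$ and $p'=q+e^j$ with $(p,q),(q,p')\in\Gamma$. The point $q'=p+e^j$ lies between $p$ and $p'$, so it belongs to $Q$. We have
$$c+\mu(p')=\pi(p')-\pi(p)\le\mu(q')+\mu(p')\le c+\mu(p').$$
Hence $q'\in V$, and both $(p,q')$ and $(q',p')$ belong to $\Gamma$.

Now choose $q\in V$ of smallest rank and a point $p$ with $\varphi(p,q)>0$. Lemma 4.1 gives $p\in V$, although $\rho(p)<\rho(q)$. This is a contradiction. □

Next, we show that paths which fill three consecutive ranks cannot turn.

**Lemma 4.3** *Let $X$ and $Y$ be finite nonempty sets of points of rank $r-1$ and $r+1$, respectively. Suppose that disjoint paths match $X$ bijectively with $Y$ and cover $Q(X,Y)$. Then all these paths are straight.*

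*Proof* We consider flows for $(A^-,A^+)=(X,Y)$. Let $V:=Q^\circ$, which is the set of points of rank $r$ in $Q(X,Y)$. Let $s\colon X\to V$ be the bijection that maps a point to its successor on its path. Let $\Gamma$ be the set of arcs on which at least one flow is positive. By averaging, there is a flow $\varphi^*$ that is positive on all of $\Gamma$.

The pair $(V,\Gamma)$ is closed, because a small amount of $\varphi^*$ can be rerouted from $q-e^i\to q\to q+e^j$ to $q-e^i\to q-e^i+e^j\to q+e^j$. The given paths define a flow with all loads equal to $1$. Applying Lemma 4.1 to this flow yields
$$O(s(p))=D(p)\ne\emptyset\quad\text{for all }p\in X.\tag{4.3}$$
The directions of both steps of the path starting at $p$ therefore belong to $D(p)$. It remains to show that $|D(p)|=1$ for all $p\in X$.

We first observe:
$$\text{if }|D(p)|=1,\text{ then }(p,s(p))\text{ is the only arc of }\Gamma\text{ entering }s(p).\tag{4.4}$$
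Indeed, in this case $\varphi^*(p,s(p))=1$. By (4.3), only one arc of $\Gamma$ leaves $s(p)$. It ends in $Y$ and hence carries at most one unit. So $\varphi^*$ vanishes on all other arcs entering $s(p)$.

Suppose that some set $D(p)$ with $p\in X$ has at least two elements. Among these sets choose an inclusion-minimal one, $D$, and put $X_D:=\{p\in X\mid D(p)=D\}$. Let $p\in X_D$ and $i\in D$, and write $p+e^i=s(\tilde p)$ with $\tilde p\in X$. By (4.3) and (4.2),
$$D(\tilde p)=O(p+e^i)\subseteq D.$$
If $D(\tilde p)$ were a singleton, then (4.4) would give $p=\tilde p$, contradicting $|D|\ge2$. Minimality thus gives $\tilde p\in X_D$.

We have shown that $X_D+e^i\subseteq s(X_D)$, and equality holds because both sets have the same size. For distinct $i,j\in D$ it follows that $X_D+e^i=X_D+e^j$. Summing the points on both sides gives $|X_D|e^i=|X_D|e^j$, a contradiction. □

**Theorem 4.4** *For every finite, nonempty and order-convex set $R\subseteq\mathbb Z^m$, there is a grid line that meets every maximum antichain of $R$.*

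*Proof* Let $\alpha:=\alpha(R)$ and partition $R$ into chains $C_1,\dots,C_\alpha$. Every maximum antichain contains exactly one point of each chain. Let $a^k$ and $b^k$ be the smallest and the largest point of $C_k$ that belong to some maximum antichain.

As in [12], the sets $A^-:=\{a^1,\dots,a^\alpha\}$ and $A^+:=\{b^1,\dots,b^\alpha\}$ are antichains. To see this, suppose that $a^k\le a^j$ with $k\ne j$. A maximum antichain containing $a^k$ also contains a point of $C_j$. That point is at least $a^j$ and hence comparable with $a^k$, which is impossible. The argument for $A^+$ is symmetric.

If $a^k=b^k$ for some $k$, this point belongs to every maximum antichain, and any grid line through it will do. Otherwise $A^-$ and $A^+$ are disjoint, and $Q:=Q(A^-,A^+)\subseteq R$ by order-convexity.

Every $q\in Q\cap C_k$ satisfies $a^k\le q\le b^k$. For if $q\le a^k$ and $q\ne a^k$, then a point of $A^-$ below $q$ would be comparable with $a^k$ and distinct from it. The same reasoning applies to $b^k$. Hence the chain $Q\cap C_k$ extends to a path $P_k\subseteq Q$ from $a^k$ to $b^k$. These paths cover $Q$, and each of them meets every maximum antichain. It suffices to show that they are straight.

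The paths define a flow whose load at $q$ is the number of paths through $q$, which is at least $1$. By Lemma 4.2 and (4.1), the total load is at most $|Q|$. Hence the paths are disjoint.

Let $r$ be the rank of some point of $Q^\circ$, and let $V$ be the set of all points of $Q^\circ$ of rank $r$. Let $X$ and $Y$ consist of their predecessors and successors on the paths. Any point of rank $r$ in $Q(X,Y)$ lies in $Q$ and has both an entering and a leaving arc, so it belongs to $V$. Thus $Q(X,Y)=X\cup V\cup Y$. By Lemma 4.3, no path changes direction at a point of $V$. Since $r$ was arbitrary, all paths are straight. □

### 4.2 Main algorithm

Theorem 4.4 leads to the following method. If only a box $[z,Z]$ containing $f(S)$ is known, as in [10], we take $L^0=\{z\}$ and $U^0=\{Z\}$ and anchor the grid at $z$.

**Algorithm 1** Box-coverage by grid lines

**Input:** Tolerance $\varepsilon>0$, grid $G=z+\varepsilon\mathbb Z^m$, bound sets $L^0,U^0$
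**Output:** Bound sets $L,U$

```
L = L⁰, U = U⁰
while R(L,U) ≠ ∅ do
    Choose a grid line g with α(R(L,U) \ g) < α(R(L,U))
    Process g, i.e., solve SUB(g) and update L and U
end while
```

The number $\alpha(R)$ can be computed by bipartite matching [7], and at most $m|R|$ grid lines meet $R$. Hence $g$ can be found in time polynomial in $m$ and $|R|$, without access to $f$. For a single initial box, Sect. 5.1 gives an explicit rule that needs no matchings.

### 4.3 Descent property and optimality

Our counterpart of the Halving Theorem guarantees progress for each individual subproblem.

**Theorem 4.5** (Descent Theorem) *Let $L^0,U^0$ be any bound sets for (MOP). Algorithm 1 is well defined. Each iteration solves one subproblem and decreases $\alpha(R(L,U))$ by at least one. After at most $\alpha(R(L^0,U^0))$ subproblems, the algorithm stops with*
$$\mathcal N\subseteq\mathcal A(L,U)\subseteq\mathcal A(L^0,U^0)\quad\text{and}\quad w(L,U)\le\varepsilon.$$

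*Proof* At the start of an iteration, $R=R(L,U)$ is nonempty, and by Lemma 3.2 it is finite and order-convex. Theorem 4.4 provides a grid line $g$ with $\alpha(R\setminus g)<\alpha(R)$. By Corollary 3.4, processing any such line preserves the bound set properties, does not enlarge the enclosure, and leaves undecided only points of $R\setminus g$. So $\alpha$ decreases. When it reaches zero, no undecided point is left, and Lemma 3.2 gives the bound on the width. □

**Remark 4.6** If only the subproblems SUP$(l,u)$ of [10] are to be used, the same bound yields width at most $\varepsilon+\delta$ for any prescribed $\delta>0$.

Let $g$ have direction $e^i$, and let $a\le b$ be its extreme undecided points. Put $d:=b+\delta e-a>0$, and solve SUP$(a,a+d)$ with minimizer $\hat x$ and value $\hat t$. For an undecided point $v\in g$, the number $t_v:=(v_i-a_i)/d_i$ satisfies $v\le a+t_vd\le v+\delta e$. If $t_v<\hat t$, then no $x\in S$ satisfies $f(x)\le v$. Otherwise $f(\hat x)\le v+\delta e$.

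Perform the lower update with the largest point of the first kind and the upper update with the smallest point of the second kind. By Lemma 3.3, this removes $g$ from $R(L,U)$, while $L$ and $U+\delta e$ remain bound sets. At termination, $w(L,U+\delta e)\le\varepsilon+\delta$ by Lemma 3.2.

We now show that the bound in Theorem 4.5 cannot be lowered, even by one, when the initial lower bounds are grid points.

**Theorem 4.7** *Let $L^0\subseteq G$ and $U^0\subseteq\mathbb R^m$ be finite, with $\alpha:=\alpha(R(L^0,U^0))\ge1$. Consider the class of problems (MOP) with $\mathcal N\subseteq\mathcal A(L^0,U^0)$. There are a problem in this class, with $C^\infty$ objectives on a compact interval, and a solver with the following properties.*

1. *Every deterministic scalarization method that returns an enclosure of width at most $\varepsilon$ for all problems in the class solves at least $\alpha$ subproblems for this problem.*
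2. *Every randomized scalarization method that fails with probability at most $\gamma$ on each problem in the class solves at least $(1-2\gamma)\alpha$ subproblems in expectation for this problem.*

*For $L^0=\{z\}$ and $U^0=\{Z\}$, this remains true for the smaller class of problems with $f(S)\subseteq\operatorname{int}[z,Z]$.*

*Proof* We may assume that $G=\mathbb Z^m$ and $\varepsilon=1$. Let $\{v^1,\dots,v^\alpha\}$ be an antichain with $l^k<v^k<u^k$, where $l^k\in L^0$ and $u^k\in U^0$. Since $l^k$ is integral, $l^k\le v^k-e$. Choose $v^0$ with $v^0<v^k$ for all $k\in[\alpha]$, and define
$$y^k:=v^k-e+\delta(v^k-v^0),\qquad\tilde y^k:=y^k+(1+\delta/2)e.$$
For sufficiently small $\delta>0$ we have $l^k<y^k<\tilde y^k<u^k$ for all $k$.

For distinct $j,k\in[\alpha]$ there is an index $i$ with $v^k_i\ge v^j_i+1$, and then
$$y^k_i\ge y^j_i+1+\delta>\tilde y^j_i.$$
Thus $\{y^1,\dots,y^\alpha\}$ is an antichain, and it remains one if any $y^k$ is replaced by $\tilde y^k$.

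Let $T$ be the componentwise maximum of the points $\tilde y^k$. Let $\beta\colon\mathbb R\to[0,1]$ be a $C^\infty$ function with $\beta(0)=1$ that vanishes outside $(-\frac12,\frac12)$. Put $S:=[0,\alpha]$ and
$$f(x):=T-\sum_{j=1}^\alpha\beta(x-j)(T-y^j).$$
Let $f^k$ be defined in the same way with $\tilde y^k$ in place of $y^k$. Each of these functions is, at every $x\in S$, at least as large as at some point of $[\alpha]$. Their nondominated sets are therefore the antichains just described, so all these problems belong to the class. For a single initial box, all values lie in its interior, because $T$ and all $y^k,\tilde y^k$ do.

For the same reason, every feasible monotone scalarization of these problems has a minimizer in $[\alpha]$. Let the solver return the smallest one. We have $f^k(j)=f(j)$ for $j\in[\alpha]\setminus\{k\}$ and $f^k(k)\ge f(k)$. So if the solver does not return $k$ for $f$, it gives the same answer for $f^k$.

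Consequently, if $k$ is never returned in a run on $f$, the run on $f^k$ with the same random choices has the same output $L,U$. This output cannot be correct for both problems. Otherwise there would be $l\in L$ and $u\in U$ with $l\le y^k$ and $\tilde y^k\le u$, which gives $w(L,U)\ge1+\delta/2$.

A deterministic method must therefore receive every $k\in[\alpha]$ when run on $f$. A randomized method must receive each $k$ with probability at least $1-2\gamma$. Since a subproblem returns at most one point, both claims follow. □

## 5 Results for a single initial box

We now return to the setting of [10]. Let $f(S)\subseteq\operatorname{int}[z,Z]$ and $\Delta:=\min_i(Z_i-z_i)>\varepsilon$. After translating and scaling, the initial undecided points form the set
$$[N_1]\times\dots\times[N_m],\qquad N_i=N_i(\varepsilon):=\lceil(Z_i-z_i)/\varepsilon\rceil-1.$$
Let $W(\varepsilon)$ be the number of its points of rank $\lfloor\frac12\sum_i(N_i+1)\rfloor$. By [4], these points form a maximum antichain. Theorems 4.5 and 4.7 thus show that the optimal worst-case number of subproblems for deterministic scalarization methods is exactly $W(\varepsilon)$. In particular, it is less than $(\|Z-z\|_\infty/\varepsilon)^{m-1}$.

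If all $N_i$ equal $N$, then $W(\varepsilon)$ equals $N$, $\lceil3N^2/4\rceil$ and $(2N^3+N)/3$ for $m=2,3,4$, respectively. Processing all grid lines in one direction, in the manner of [14], takes $N^{m-1}$ subproblems. For fixed $N\ge2$ and growing $m$, the local central limit theorem shows that this exceeds $W(\varepsilon)$ by a factor of order $\sqrt m$.

### 5.1 Parallel rounds

A *round* is a set of subproblems that are all chosen before any of them is solved.

**Theorem 5.1** *Starting from $[z,Z]$, an enclosure of width at most $\varepsilon$ can be computed in at most $m-1$ rounds with at most $W(\varepsilon)$ subproblems SUB($g$) in total.*

*Proof* We recall the partitions $\mathcal C_r$ of $[N_1]\times\dots\times[N_r]$ into paths from [4]. Let $\mathcal C_1:=\{[N_1]\}$. For a path $C=(c^1,\dots,c^\lambda)\in\mathcal C_{r-1}$, identify $(c^s,t)\in C\times[N_r]$ with $(s,t)$. Split this set into the *hooks*
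$$H_j:=\{(s,t)\mid\min\{\lambda+1-s,\,t\}=j\},\qquad j\in[\min\{\lambda,N_r\}].$$
All these hooks together form $\mathcal C_r$. The hook $H_j$ is a path from $(c^1,j)$ to $(c^{\lambda+1-j},N_r)$. By induction, the ranks of its endpoints add up to $\sum_{i\le r}(N_i+1)$. So each path of $\mathcal C_m$ meets the middle rank exactly once, and $|\mathcal C_m|=W(\varepsilon)$.

An *$r$-path* is a set $C\times\{v\}$ with $C\in\mathcal C_r$ and $v\in\prod_{i>r}[N_i]$. It is *active* if it contains an undecided point. For each $r$, the $r$-paths partition $\prod_i[N_i]$. Initially, there are $W(\varepsilon)$ active $m$-paths. We perform one round for each $r=m,m-1,\dots,2$.

In the round for $r$, consider any set $C\times[N_r]\times\{v\}$ with $C\in\mathcal C_{r-1}$, in the coordinates $(s,t)$. Its hooks are $r$-paths. Its rows, on which $t$ is constant, are $(r-1)$-paths. Its columns, on which $s$ is constant, lie on grid lines.

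Let $H_I,\dots,H_{J-1}$ be a maximal run of consecutive active hooks. We claim that its undecided points are covered by the $J-I$ rows with $I\le t<J$, or by the $J-I$ columns with $I\le\lambda+1-s<J$.

If neither holds, the run contains undecided points $(s,t)$ and $(s',t')$ with $t\ge J$ and $\lambda+1-s'\ge J$. As both belong to the run, we have $\lambda+1-s<J$ and $t'<J$. Hence
$$(s',t')\le(\lambda+1-J,\,J)\le(s,t).$$
By order-convexity, the middle point is undecided. It lies on $H_J$, which contradicts the maximality of the run and proves the claim.

For every run, choose such a family of rows or columns. The round consists of the subproblems for all chosen columns. After the corresponding updates, every undecided point lies on a chosen row. Thus the number of subproblems in this round, plus the number of active $(r-1)$-paths after it, is at most the number of active $r$-paths before it.

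For $r=2$ the rows also lie on grid lines, and we process them in the same round. Then no undecided point is left, and at most $W(\varepsilon)$ subproblems have been solved. Corollary 3.4 and Lemma 3.2 complete the proof. □

### 5.2 Halving the width

One purpose of the Halving Theorem is to guarantee useful intermediate enclosures. We obtain such a guarantee without the factor $m$ in the number of stages, and with nearly optimal total work after every stage.

**Corollary 5.2** *Let $K:=\lceil\log_2(\Delta/\varepsilon)\rceil$, $\varepsilon_k:=2^{K-k}\varepsilon$ and $b:=\binom m{\lfloor m/2\rfloor}$. For $k=1,\dots,K$, run Algorithm 1 on the grid $z+\varepsilon_k\mathbb Z^m$, starting from $[z,Z]$ for $k=1$ and from the previous output otherwise. After stage $k$, the width is at most $\varepsilon_k$, and the total number of subproblems solved so far is at most $\frac b{b-1}W(\varepsilon_k)$.*

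*Proof* The undecided points in stage $j$ lie in $\operatorname{int}[z,Z]$. By Theorem 4.5, this stage reaches width at most $\varepsilon_j$ with at most $W(\varepsilon_j)$ subproblems.

For $j\ge2$ we have $N_i(\varepsilon_j)\ge2N_i(\varepsilon_{j-1})$. Let $M$ be a maximum antichain of $\prod_i[N_i(\varepsilon_{j-1})]$. Consider the points $2v-\eta$, where $v\in M$ and $\eta\in\{0,1\}^m$ has rank $\lfloor m/2\rfloor$. They lie in $\prod_i[N_i(\varepsilon_j)]$. If $2v-\eta\le2v'-\eta'$, then $v\le v'$ by integrality, so $v=v'$ and then $\eta=\eta'$. Hence these points form an antichain, and $W(\varepsilon_j)\ge bW(\varepsilon_{j-1})$. Summing the geometric series proves the claim. □

### 5.3 Bounds for test instances

We evaluate $W(\varepsilon)$ for two instances from [10], with the offset $10^{-6}$ used there for the initial box. These values are guarantees from Theorem 5.1. We have not run numerical experiments.

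**Test Instance 1** For (Jin1), the two objectives range over $[0,1]$ and $[1,4]$. The solver calls of BAMOP are taken from [10, Table 1].

| $\varepsilon$ | 0.1 | 0.01 | 0.001 |
|---|---|---|---|
| Solver calls of BAMOP | 24 | 300 | 2928 |
| $W(\varepsilon)$ | 10 | 100 | 1000 |

Half of the calls of BAMOP serve to make its update points nondominated. Our method omits this step, since the enclosure does not require it.

**Test Instance 2** For (ZLT1), all objective values lie in $[0,1]$. With $\varepsilon=0.1$, at most 75 subproblems in two rounds suffice for $m=3$, and at most 670 subproblems in three rounds suffice for $m=4$. In the latter case, BAMOP exceeded its time limit of one hour in [10].

## 6 Conclusions

For continuous objectives on a compact feasible set, we determined how many monotone scalarizations a deterministic method needs in the worst case to compute an enclosure of width at most $\varepsilon$. For a single initial box, and for every warm start with lower bounds on the $\varepsilon$-grid, this number is the size of a maximum antichain of undecided grid points. Algorithm 1 attains it, and the current value of $\alpha$ bounds the remaining number of subproblems at any time.

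Some questions remain. For initial lower bounds off the grid, Theorem 4.5 applies but we have no matching lower bound. Theorem 4.7 does not restrict methods that are designed only for convex problems. Finally, for BAMOP itself our results give a lower bound but do not determine its worst-case number of subproblems.

## References

1. Alekseev, V.B.: On the deciphering of some classes of monotone many-valued functions. USSR Comput. Math. Math. Phys. **16**(1) (1976)
2. Bastide, P., Groenland, C., Jacob, H., Johnston, T.: Exact antichain saturation numbers via a generalisation of a result of Lehman–Ron. Comb. Theory **4**(1) (2024)
3. Boffadossi, R., Leonesio, M., Fagiano, L.: ROBBO: an efficient method for Pareto front estimation with guaranteed accuracy (2025). arXiv:2506.18004
4. de Bruijn, N.G., van Ebbenhorst Tengbergen, C., Kruyswijk, D.: On the set of divisors of a number. Nieuw Arch. Wiskunde (2) **23**, 191–193 (1951)
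5. Chakrabarty, D., Seshadhri, C.: Directed hypercube routing, a generalized Lehman–Ron theorem, and monotonicity testing (2024). arXiv:2409.02206
6. Dilworth, R.P.: A decomposition theorem for partially ordered sets. Ann. Math. **51**, 161–166 (1950)
7. Fulkerson, D.R.: Note on Dilworth's decomposition theorem for partially ordered sets. Proc. Am. Math. Soc. **7**, 701–702 (1956)
8. Eichfelder, G., Hoff, D.: Enclosures and local lower and upper bound sets in multiobjective optimization (2026). arXiv:2612.37315
9. Eichfelder, G., Kirst, P., Meng, L., Stein, O.: A general branch-and-bound framework for continuous global multiobjective optimization. J. Glob. Optim. **80**, 195–227 (2021)
10. Eichfelder, G., Warnow, L.: An approximation algorithm for multi-objective optimization problems using a box-coverage. J. Glob. Optim. **83**, 329–357 (2022)
11. Eichfelder, G., Warnow, L.: Advancements in the computation of enclosures for multi-objective optimization problems. Eur. J. Oper. Res. **310**, 315–327 (2023)
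12. Galvin, F.: A proof of Dilworth's chain decomposition theorem. Am. Math. Mon. **101**, 352–353 (1994)
13. Hansel, G.: Sur le nombre des fonctions booléennes monotones de $n$ variables. C. R. Acad. Sci. Paris **262**, 1088–1090 (1966)
14. Herzel, A., Bazgan, C., Ruzika, S., Thielen, C., Vanderpooten, D.: One-exact approximate Pareto sets. J. Glob. Optim. **80**, 87–115 (2021)
15. Klamroth, K., Lacour, R., Vanderpooten, D.: On the representation of the search region in multi-objective optimization. Eur. J. Oper. Res. **245**, 767–778 (2015)
16. Lehman, E., Ron, D.: On disjoint chains of subsets. J. Comb. Theory Ser. A **94**, 399–404 (2001)
17. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: Proceedings of the 41st IEEE Symposium on Foundations of Computer Science, pp. 86–92 (2000)
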